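# VERSE: The Optimal Number of Validation Gradients for Robust Data Subset Selection with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation-guided subset selection seeks a few training examples on which a model can be trained to low validation loss, even when most of the training set is corrupted. GLISTER poses this as a bi-level problem and approximates it by a one-step rule that repeatedly differentiates the validation loss. We determine how many validation gradients the problem needs for convex losses.

We assume Lipschitz, smooth losses on a bounded convex domain in $\mathbb R^d$, with an arbitrarily large smoothness constant. We also assume that an unknown $\alpha$-fraction of the $n$ training examples reproduces the validation gradient to within $\varepsilon$. For every budget between $\widetilde O(d/\varepsilon)$ and $\alpha n$, our polynomial-time algorithm VERSE (Validation-Efficient Robust Subset sElection) returns an unweighted subset whose trained model is within $O(\varepsilon)$ of the global minimum of the validation loss. It uses
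$$O\big(\log(e/\alpha)/\varepsilon\big)$$
validation gradients. This count does not depend on the dimension, the budget, the shape of the domain or the smoothness constant.

For $\alpha\le1/2$ we prove a matching lower bound, in the worst case over dimensions and domains. It holds even for algorithms that know the whole training set and have unlimited computation. For linear models with bounded predictions and labels under the squared, logistic or cross-entropy loss, an additional second-moment condition reduces the count to $O(\sqrt{\log(e/\alpha)/\varepsilon})$.

## 1 Introduction

Large training sets are costly to train on, and much of their content may be mislabeled or unrepresentative. GLISTER (Killamsetty et al. 2021a) addresses both difficulties by letting a trusted validation set decide which examples to keep. It leaves open whether the resulting bi-level problem can be solved, and how much validation feedback a solution takes. We pursue three goals.

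**Goal 1:** Find a small subset whose trained model is globally near-optimal on the validation set.

**Goal 2:** Do so when only a small, unknown part of the training set is useful.

**Goal 3:** Consult the validation set as rarely as possible. Each consultation costs a pass over it, or a round of communication with its owner.

### 1.1 Background and Related Work

**Data Selection:** GLISTER replaces inner training by one gradient step and selects $k$ examples greedily. Each selection recomputes the validation gradient between about $0.03k$ and $k$ times. Its convergence bound contains an uncontrolled term, which depends on the angle between the subset and validation gradients. The bounds for CRAIG (Mirzasoleiman et al. 2020) and GradMatch (Killamsetty et al. 2021b) likewise contain a gradient approximation error. Hanneke et al. (2025) show that small weighted subsets exist for strictly convex losses when the target is the training loss itself.

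**Robust Learning:** Ren et al. (2018) reweight examples using validation gradients and study convergence to stationary points. Charikar, Steinhardt and Valiant (2017) combine untrusted data with a few verified examples. Inane et al. (2026) prove lower bounds on the validation sample size needed for selection. These last two works count trusted *examples*, whereas we count *queries* to the validation loss.

**Convex Optimization:** Without side information, minimizing a Lipschitz convex function on a cube to constant accuracy takes $\Omega(d)$ gradients (Nemirovski and Yudin 1983). Trusted samples can reduce the number of full gradients for smooth losses (Mahdavi and Jin 2013; Hendrikx et al. 2020).

For untrusted samples, the closest tool we know is relative smoothness (Bauschke, Bolte and Teboulle 2017; Lu, Freund and Nesterov 2018). If the validation loss is the average over an $\alpha$-fraction of the training set, it is $(1/\alpha)$-smooth relative to the training loss. This gives a good model from $O(1/(\alpha\varepsilon))$ gradients, but it does not give a subset. Dragomir et al. (2022) show that such Bregman methods cannot be accelerated when the reference function is also accessed through an oracle. Their bound does not cover a selector that can inspect every training loss.

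### 1.2 Our Contribution

Under the assumptions of Section 2, we prove three results.

1. The bi-level problem can be solved to global accuracy $O(\varepsilon)$ in polynomial time with $O(\log(e/\alpha)/\varepsilon)$ validation gradients (Theorem 1). The dependence on $\alpha$ is exponentially better than that given by relative smoothness.
2. For losses with suitable quadratic upper bounds, the square root of this number suffices (Theorem 2).
3. For general convex losses and $\alpha\le 1/2$, every algorithm needs $\Omega(\log(1/\alpha)/\varepsilon)$ queries in the worst case (Theorem 3).

The main idea is that the clean examples never have to be identified. Whenever the validation loss bends away from its tangent, the clean examples bend too. Bending is nonnegative and can be measured on the training set, so multiplicative weights can track it at a total cost of $O(\log(e/\alpha))$.

## 2 Problem Formulation

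**Notation:** Let $\Theta\subset\mathbb R^d$ be a convex body. Let $\|\cdot\|$ be the norm with unit ball $\Theta-\Theta$, so that $\|g\|_*=\max_{\theta,\theta'\in\Theta}\langle g,\theta-\theta'\rangle$.

The training set $\mathcal U=[n]$ has losses $f_1,\dots,f_n$, and $L_V$ is the average loss on the validation set $\mathcal V$. Every loss $f$ is convex and differentiable, and on $\Theta$ it satisfies
$$\|\nabla f(\theta)\|_*\le1,\qquad \|\nabla f(\theta)-\nabla f(\theta')\|_*\le\beta\|\theta-\theta'\|. \tag{1}$$
The first condition holds whenever $f$ is 1-Lipschitz in some norm in which $\Theta$ has diameter at most 1. The constant $\beta\ge1$ appears only inside logarithms.

The Bregman divergence of example $i$ is
$$D_i(\theta',\theta)=f_i(\theta')-f_i(\theta)-\langle\nabla f_i(\theta),\theta'-\theta\rangle\in[0,2].$$
A subscript $u$, $S$ or $V$ denotes an average under a probability vector $u$, over a subset $S$, or over $\mathcal V$. For example, $L_u=\sum_iu_if_i$ and $D_u=\sum_iu_iD_i$. We write $C$ and $c$ for positive absolute constants.

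A *trainer* is any procedure that maps $S$ to a model $\theta_S$ with $L_S(\theta_S)\le\min_\Theta L_S+\varepsilon$. It may choose among such models adversarially. GLISTER's problem is
$$\min_{S\subseteq\mathcal U,\ |S|\le k}L_V(\theta_S). \tag{2}$$
We compete with $L_V^*=\min_\Theta L_V$, which is at most the value of (2). The selector accesses $\mathcal V$ only through *queries*. A query at $\theta\in\Theta$ returns $L_V(\theta)$ and $\nabla L_V(\theta)$.

**Coverage Assumption:** There is an unknown probability vector $p$ with
$$p_i\le\frac1{\alpha n}\ \text{ for all }i,\qquad \|\nabla L_V(\theta)-\nabla L_p(\theta)\|_*\le\varepsilon\ \text{ for all }\theta\in\Theta. \tag{3}$$
Integrating along a segment shows that (3) implies $|D_V-D_p|\le2\varepsilon$.

**Special Cases:** Suppose that $\alpha n$ training examples and all validation examples are i.i.d. from one distribution. The remaining training examples may be any losses satisfying (1), chosen with full knowledge of the data. Hoeffding's inequality, applied over nets of models and directions, gives (3) with probability $1-\delta$ once
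$$\min(\alpha n,|\mathcal V|)\ge C\,d\,\varepsilon^{-2}\log\big(2\beta/(\varepsilon\delta)\big).$$
At this sample size, excess validation loss and excess population loss also agree to within $O(\varepsilon)$.

Under class imbalance, the natural $p$ rescales the classes to their validation proportions. Then $\alpha$ is the smallest ratio of a class's training share to its validation share.

Throughout, $\varepsilon,\alpha\in(0,1]$, $\delta\in(0,1/2]$, and
$$\Gamma=\log(e/\alpha),\qquad \Lambda=\log(\beta k\Gamma/\delta),\qquad C_0\,d\Lambda/\varepsilon\le k\le\alpha n, \tag{4}$$
where $C_0$ is a sufficiently large absolute constant.

## 3 VERSE Framework

VERSE has two stages. The first uses validation gradients to find a good model together with a proof of its quality. The second converts that proof into a subset.

### Certificates

A *certificate of gap $\Delta$* consists of a model $\hat\theta$, points $y_t\in\Theta$, and weights $a_t\ge0$ summing to one, such that
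$$L_V(\hat\theta)\le\min_\Theta\ell+\Delta,\qquad \ell(\theta)=\sum_ta_t\big[L_V(y_t)+\langle\nabla L_V(y_t),\theta-y_t\rangle\big].$$
Given a certificate, define
$$g_i=\sum_ta_t\nabla f_i(y_t),\qquad E_i(\theta)=\sum_ta_tD_i(\theta,y_t)\in[0,2].$$
Each loss then splits into a linear part and a nonnegative part:
$$f_i(\theta)-f_i(\hat\theta)=\langle g_i,\theta-\hat\theta\rangle+E_i(\theta)-E_i(\hat\theta). \tag{5}$$
Stage 1 produces a certificate of gap $\Delta=C_1\varepsilon$, where $C_1\ge2$ is an absolute constant. The weightings consistent with it form the convex set
$$\mathcal P=\Big\{u\ge0:\ \textstyle\sum_iu_i=1,\ \ u_i\le1/k,\ \ \|g_u-g_V\|_*\le\Delta,\ \ E_u(\hat\theta)\le3\Delta\Big\}.$$

### Algorithm

**Algorithm 1 (VERSE).** Let $T=\lceil\Gamma/\varepsilon\rceil$ and let $w^0$ be uniform on $\mathcal U$. All Poisson draws are independent given the past.

*Stage 1.* Choose $z_0\in\Theta$. Draw $c_i\sim\mathrm{Poisson}(kw_i^0)$ and set $G_0=\frac{16}k\sum_ic_iD_i(\cdot,z_0)$. For $t=0,\dots,T-1$:

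1. Query $z_t$, and let $\ell_t$ be the tangent of $L_V$ there.
2. Minimize $G_t+\ell_t$ approximately, obtaining $z_{t+1}\in\Theta$ with
$$\langle\nabla(G_t+\ell_t)(z_{t+1}),\theta-z_{t+1}\rangle\ge-\varepsilon\quad\text{for all }\theta\in\Theta.$$
3. Compute $b_i^t=D_i(z_{t+1},z_t)$ and draw new counts $c_i\sim\mathrm{Poisson}(kw_i^tb_i^t/20)$.
4. Set $G_{t+1}=G_t+\ell_t+\frac{16}k\sum_ic_iD_i(\cdot,z_{t+1})$ and $w_i^{t+1}\propto w_i^t(1+b_i^t/20)$.

The certificate has $y_t=z_t$ and $a_t=1/T$ for $t<T$, and $\hat\theta=\frac1T\sum_{t=1}^Tz_t$.

*Stage 2.* For $s=1,\dots,T$:

5. Let $u^s$ maximize $\frac12\sum_{r<s}E_u(\theta_r)-\mathrm{KL}(u\|w^0)$ over $u\in\mathcal P$.
6. Round $u^s$ to a subset $S_s$ by Lemma 3. Call the trainer to obtain $\theta_s=\theta_{S_s}$.

Finally, evaluate $L_V(\theta_s)$ at $\lceil\log_2(3/\delta)\rceil$ independent uniform indices $s$, and return the best pair $(S_s,\theta_s)$.

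### Convergence Analysis

**Theorem 1.** *Assume (1), (3) and (4). For every trainer, with probability at least $1-\delta$, VERSE returns an unweighted subset $S$ and its trained model $\theta_S$ such that*
$$|S|\le k,\qquad L_V(\theta_S)\le L_V^*+C\varepsilon.$$
*It uses $\lceil\Gamma/\varepsilon\rceil$ validation gradients, $\lceil\log_2(3/\delta)\rceil$ further validation values, and $O(\Gamma/\varepsilon)$ passes over the training set. On the same event, every minimization in Stage 1 involves only $O(k\Gamma)$ training examples.*

### Acceleration for Linear Models

Suppose each example also has a positive semidefinite quadratic form $Q_i$, and that the forms of the training examples are known. Assume that, for the vector $p$ in (3),
$$Q_i(v)\le\tfrac12\|v\|^2,\qquad D_V(\theta',\theta)\le Q_V(\theta'-\theta),\qquad Q_V(v)\le Q_p(v)+\varepsilon\ \text{ for }\|v\|\le1. \tag{6}$$

Consider a linear model with the squared, logistic or cross-entropy loss, whose prediction vectors and labels are bounded by a constant on $\Theta$. Let $Q_i(v)$ be a constant times the squared change in prediction caused by $v$. After the losses are rescaled by a constant, (1) and the first two conditions of (6) hold. The third holds in the i.i.d. setting of Section 2, by the same Hoeffding argument.

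**Theorem 2.** *Assume (1), (3), (4) and (6). With an accelerated Stage 1, the conclusions of Theorem 1 hold using only $\lceil\sqrt{\Gamma/\varepsilon}\rceil$ validation gradients.*

No condition number of the features enters this bound.

### Implementation Aspects

Apart from calls to the trainer, the algorithm uses only sampling, linear algebra and convex programs. Approximate solutions suffice:

- By smoothness, the condition in Step 2 follows from minimizing to value accuracy $c\varepsilon^2/(\beta\Gamma)$.
- The objective in Step 5 is strongly concave in $\ell_1$. Rounding a probability vector with entries at most $1/k$ and within $\ell_1$-distance $\varepsilon$ of $u^s$ changes each estimate by $O(\varepsilon)$. These errors do not accumulate, because later programs depend on earlier ones only through the models $\theta_r$.
- The program in Lemma 3 needs only additive accuracy 1.

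Thus, with the usual oracle access to $\Theta$ and known inner and outer radii, the running time is polynomial in $n$, $d$, $1/\varepsilon$, $\log(\beta/\delta)$ and the logarithm of the ratio of the radii.

## 4 Optimality of VERSE

**Theorem 3.** *Let $\alpha\le1/2$ and $\varepsilon\le1/4$. There are a domain, a training set satisfying (1) for some $\beta$, and a family of validation sets with the following properties.*

1. *Each validation set is a copy of a subset containing at least an $\alpha$-fraction of the training set. Thus (3) holds with zero error.*
2. *Let a randomized algorithm know all training losses and make fewer than*
$$\lfloor\log_2(1/\alpha)\rfloor\cdot\lfloor1/(4\varepsilon)\rfloor$$
*queries. Then, for some validation set in the family, its output has excess validation loss greater than $\varepsilon$ with probability at least $3/4$.*

The algorithm may output any model, so the bound applies in particular to models trained on subsets. The hard domain is a polytope of dimension $(\log(e/\alpha)/\varepsilon)^{O(\log(e/\alpha))}$, which is polynomial in $1/\varepsilon$ for fixed $\alpha$. The hard training set is exponentially large, and it can be replicated so that (4) is satisfiable.

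Theorems 1 and 3 therefore show that, for $\alpha\le1/2$ and constant success probability, the dimension-free query complexity is
$$\Theta\big(\log(1/\alpha)/\varepsilon\big).$$

**Remark (the budget).** The requirement $k\gtrsim d/\varepsilon$ cannot be removed. Take $d\le k$, $n=2k$, $\Theta=[-1,1]^d$, $\mathcal V=\mathcal U$ and
$$4f_i(\theta)=\mathbf 1[i\le d]\,\theta_i+\sum_{j=1}^d\Big(\frac{\theta_j^2}{8k}-\frac{\theta_j}{2k}\Big).$$
Then $L_V(\theta)=\|\theta\|_2^2/(32k)$. For $1\le|S|\le k$, the $j$-th partial derivative of $L_S$ is positive throughout $\Theta$ if $j\in S$, and negative otherwise. So the minimizer of $L_S$ is a vertex, and its excess validation loss is $d/(32k)$.

## 5 Conclusion

For convex losses and a training set that covers the validation loss, GLISTER's bi-level problem can be solved to near-global optimality in polynomial time. In the worst case over dimensions and domains, it takes $\Theta(\log(1/\alpha)/\varepsilon)$ validation queries when $\alpha\le1/2$.

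The results are theoretical. They do not cover nonconvex models, and they do not reduce the validation sample size needed for generalization. We do not know whether Theorem 2 is tight, or whether Theorem 1 can be improved on Euclidean balls.

## Appendix A: Proof of the Selection Guarantee (Theorem 1)

We use the fact that a subset of a unit ball in a $d$-dimensional norm has a $\rho$-net of size at most $(3/\rho)^d$, for $\rho\le1$. Every union bound below uses a parameter $\gamma=\Theta(d\Lambda)$ with $\gamma\ge d+2$. By (4), $\gamma\le c\varepsilon k$, where $c$ can be made as small as needed by increasing $C_0$.

### A.1 Concentration

**Lemma 1.** *Suppose counts are drawn in batches. Given the past, the counts in a batch are independent Bernoulli or Poisson variables. Let $X$ be the vector of cumulative counts and $\mu$ the vector of cumulative conditional means. For fixed $b\in[0,2]^n$, with probability at least $1-2e^{-\gamma}$, after every batch,*
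$$\tfrac12\langle\mu,b\rangle-2\gamma\le\langle X,b\rangle\le2\langle\mu,b\rangle+2\gamma.$$

*Proof.* A count $Y$ of either type with mean $m$ satisfies $\mathbb Ee^{sY}\le\exp(m(e^s-1))$. On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Hence
$$\exp\big(\langle X,b\rangle/2-\langle\mu,b\rangle\big)\quad\text{and}\quad\exp\big(\langle\mu,b\rangle/4-\langle X,b\rangle/2\big)$$
are nonnegative supermartingales starting at 1. Each ever exceeds $e^\gamma$ with probability at most $e^{-\gamma}$. ∎

### A.2 Finding a Certificate

Stage 1 combines regularizers centered at the current iterate (McMahan and Streeter 2010) with reweighting and sampling in the manner of Clarkson (1995). We analyze it for arbitrary affine inputs, so that the result also applies to Theorem 2.

**Lemma 2.** *Let $h_1,\dots,h_n$ be convex and satisfy (1), with Bregman divergences $B_i$. Run Stage 1 for $T\le\lceil\Gamma/\varepsilon\rceil$ rounds, with $B_i$ in place of $D_i$ and with adaptively chosen affine functions $\ell_t$. Let $M$ be the total of all counts drawn. With probability at least $1-\delta/3$, for every $\theta\in\Theta$,*
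$$\sum_{t<T}\big[\ell_t(z_{t+1})-\ell_t(\theta)+2B_p(z_{t+1},z_t)\big]+\frac Mk\le C\Gamma. \tag{7}$$

*Proof.* Put $q_t=\langle w^t,b^t\rangle$ and $q=\sum_tq_t$. Let $X^t$ and $\mu^t$ be the cumulative counts and means used in $G_t$.

*The sample dominates the weights.* We have $\mu^0=kw^0$. By induction,
$$\mu_i^{t+1}=\mu_i^t+kw_i^tb_i^t/20\ \ge\ kw_i^t(1+b_i^t/20)\ \ge\ kw_i^{t+1}.$$
The total mass of $\mu^T$ is $k(1+q/20)$.

Apply Lemma 1 to the all-ones vector, and to $(B_i(\theta',\theta))_i$ for every pair in an $\varepsilon/(\beta T)$-net of $\Theta$. The first application gives
$$M/k\le3+q/10. \tag{8}$$
In particular, all total masses are $O(kT)$. Each $B_i$ is $(2+\beta)$-Lipschitz in each argument, so passing from the net to arbitrary pairs costs $O(\varepsilon k)$. Thus, for every $t$,
$$\tfrac{16}k\langle X^t,b^t\rangle\ge8q_t-C\varepsilon.$$
The left side is the Bregman divergence of $G_t$ at $(z_{t+1},z_t)$.

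*Telescoping.* The divergences added in Step 4 vanish at $z_{t+1}$, and so do their gradients. Step 2 therefore gives $\langle\nabla G_t(z_t),\theta-z_t\rangle\ge-\varepsilon$ for all $\theta$ and all $t\ge1$. This also holds for $t=0$, since $\nabla G_0(z_0)=0$. Consequently,
$$G_{t+1}(z_{t+1})=G_t(z_{t+1})+\ell_t(z_{t+1})\ge G_t(z_t)+8q_t+\ell_t(z_{t+1})-C\varepsilon.$$
We have $G_0(z_0)=0$. Since $B_i\le2$, we also have
$$G_T(z_T)\le G_T(\theta)+\varepsilon\le\sum_t\ell_t(\theta)+32M/k+\varepsilon.$$
Summing over $t$ and using $T\varepsilon\le2\Gamma$ gives
$$\sum_t[\ell_t(z_{t+1})-\ell_t(\theta)]\le32M/k-8q+C\Gamma. \tag{9}$$

*Multiplicative weights.* The update rule implies
$$0\le\mathrm{KL}(p\|w^T)=\mathrm{KL}(p\|w^0)-\sum_{t,i}p_i\log(1+b_i^t/20)+\sum_t\log(1+q_t/20).$$
Here $\mathrm{KL}(p\|w^0)\le\Gamma$ by (3), and $x/2\le\log(1+x)\le x$ on $[0,1]$. Hence
$$\sum_tB_p(z_{t+1},z_t)\le40\Gamma+2q. \tag{10}$$

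By (8), (9) and (10), the left side of (7) is at most $(3.3-8+4)q+C\Gamma\le C\Gamma$. ∎

Now take $h_i=f_i$. By (3),
$$L_V(z_{t+1})=\ell_t(z_{t+1})+D_V(z_{t+1},z_t)\le\ell_t(z_{t+1})+D_p(z_{t+1},z_t)+2\varepsilon.$$
Lemma 2 therefore yields
$$\sum_{t<T}[L_V(z_{t+1})-\ell_t(\theta)]+M/k\le C\Gamma\quad\text{for all }\theta\in\Theta.$$
Dividing by $T$ and using convexity gives a certificate of gap $O(\varepsilon)$. If $\theta$ minimizes $L_V$, every summand is nonnegative. Hence $M=O(k\Gamma)$.

### A.3 Rounding Weights to a Subset

**Lemma 3.** *Fix a certificate and a probability vector $u$ with $u_i\le1/k$. One can construct a random subset $S$ such that, with probability at least $1-\delta/(3\lceil\Gamma/\varepsilon\rceil)$, we have $1\le|S|\le k$ and*
$$\|g_S-g_u\|_*\le\varepsilon,\qquad E_S(\hat\theta)\le64E_u(\hat\theta)+\varepsilon,\qquad E_S(\theta)\ge\tfrac1{32}E_u(\theta)-\varepsilon\ \text{ for all }\theta\in\Theta.$$

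*Proof.* Put $v_i=g_i-g_u$. Then $\|v_i\|_*\le2$ and $\sum_iu_iv_i=0$. Draw a *core* $S_0$ by including each $i$ independently with probability $ku_i/16$.

Apply Lemma 1 to the following vectors:

- the all-ones vector and $(E_i(\hat\theta))_i$;
- $(E_i(\theta))_i$, for $\theta$ in a $1/k$-net of $\Theta$;
- $(|\langle v_i,y\rangle|)_i$, for $y$ in a $1/k$-net of the unit ball.

The last two families are 2-Lipschitz in their parameter. With the stated probability, $k/64\le|S_0|\le k/4$ and, for all $\theta\in\Theta$ and $\|y\|\le1$,
$$\sum_{S_0}E_i(\hat\theta)\le\tfrac k8E_u(\hat\theta)+2\gamma,\qquad \sum_{S_0}E_i(\theta)\ge\tfrac k{32}E_u(\theta)-3\gamma, \tag{11}$$
$$\sum_{S_0}|\langle v_i,y\rangle|\le\tfrac k8\sum_iu_i|\langle v_i,y\rangle|+3\gamma. \tag{12}$$

*Balancing the core.* Minimize $\|\sum_ix_iv_i\|_*$ subject to $x_i=1$ on $S_0$ and $0\le x_i\le ku_i/2$ elsewhere. We claim that the minimum is at most $3\gamma$.

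Fix $y$ with $\|y\|\le1$. Outside the core, set $x_i=ku_i/2$ if $\langle v_i,y\rangle<0$, and $x_i=0$ otherwise. Since $ku_i/2\le1$,
$$\Big\langle\sum_ix_iv_i,y\Big\rangle\le\sum_{S_0}\langle v_i,y\rangle_+-\frac k2\sum_iu_i\langle v_i,y\rangle_-.$$
Because $\sum_iu_iv_i=0$, the subtracted term equals $\frac k4\sum_iu_i|\langle v_i,y\rangle|$. By (12), the right side is at most $3\gamma$. The minimax theorem proves the claim.

*Making the solution integral.* We use the standard elimination step (Beck and Fiala 1981). While more than $d+2$ coordinates of $x$ are fractional, some nonzero direction supported on them preserves the $d+2$ quantities
$$\sum_ix_i,\qquad\sum_ix_iv_i,\qquad\sum_ix_iE_i(\hat\theta).$$
Move in that direction until a coordinate reaches 0 or 1. At the end, let $S=\{i:x_i=1\}$. This set contains $S_0$.

We obtain $k/64\le|S|\le k/4+k/2$, and
$$\Big\|\sum_Sv_i\Big\|_*\le3\gamma+2(d+2),\qquad\sum_SE_i(\hat\theta)\le kE_u(\hat\theta)+2\gamma.$$
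Dividing by $|S|$ gives the first two conclusions. The third follows from (11), since $E_S\ge\frac1k\sum_{S_0}E_i$. ∎

### A.4 From a Certificate to a Subset

This argument applies to any certificate of gap $\Delta=C_1\varepsilon$. Here $T=\lceil\Gamma/\varepsilon\rceil$. Since $E_V=L_V-\ell\ge0$, the certificate implies
$$L_V(\hat\theta)\le L_V^*+\Delta,\qquad E_V(\hat\theta)\le\Delta,\qquad\langle g_V,\theta-\hat\theta\rangle\ge-\Delta\ \text{ for all }\theta\in\Theta. \tag{13}$$
By (3), $\|g_p-g_V\|_*\le\varepsilon$ and $|E_p-E_V|\le2\varepsilon$. Also $p_i\le1/k$ by (4). Thus $p\in\mathcal P$.

With probability at least $1-\delta/3$, Lemma 3 succeeds in all $T$ rounds. Assume that it does.

*Each trained model has small $E_{u^s}$.* Fix $s$ and write $S=S_s$. Since $u^s\in\mathcal P$, we have $\|g_S-g_V\|_*\le2\Delta$ and $E_S(\hat\theta)\le193\Delta$. The trainer guarantees $L_S(\theta_s)\le L_S(\hat\theta)+\varepsilon$. By (5),
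$$\langle g_V,\theta_s-\hat\theta\rangle+E_S(\theta_s)\le196\Delta.$$
The first term is at least $-\Delta$ by (13), and the second is nonnegative. Using the last conclusion of Lemma 3, we get
$$\langle g_V,\theta_s-\hat\theta\rangle\le196\Delta,\qquad E_{u^s}(\theta_s)\le C\Delta. \tag{14}$$

*On average, it also has small $E_p$.* Let $\Psi_s$ be the maximum in Step 5, defined also for $s=T+1$.

We use the Pythagorean inequality (Csiszár 1975). If $u'$ minimizes $\mathrm{KL}(\cdot\|\nu)$ over a convex set, then every $u$ in that set satisfies
$$\mathrm{KL}(u\|\nu)\ge\mathrm{KL}(u\|u')+\mathrm{KL}(u'\|\nu).$$
Take $\nu_i\propto\exp(\frac12\sum_{r<s}E_i(\theta_r))$. Then the objective of Step 5 at any $u\in\mathcal P$ is at most $\Psi_s-\mathrm{KL}(u\|u^s)$. Hence
$$\Psi_{s+1}-\Psi_s\le\max_u\big[\tfrac12E_u(\theta_s)-\mathrm{KL}(u\|u^s)\big]=\log\sum_iu_i^se^{E_i(\theta_s)/2}\le E_{u^s}(\theta_s),$$
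where the maximum is over all probability vectors.

We have $\Psi_1\le0$. Since $p\in\mathcal P$, we also have $\Psi_{T+1}\ge\frac12\sum_sE_p(\theta_s)-\Gamma$. By (14),
$$\frac1T\sum_sE_p(\theta_s)\le\frac{2\Gamma}T+C\Delta\le C\varepsilon.$$

*Conclusion.* Apply (5) to $L_V$, and use (13) and (14):
$$L_V(\theta_s)-L_V^*\le197\Delta+E_V(\theta_s)\le197\Delta+E_p(\theta_s)+2\varepsilon.$$
The excess losses are therefore nonnegative with average $O(\varepsilon)$. At least half of them are at most twice the average. The final sample of indices misses all of these with probability at most $\delta/3$. The three failure probabilities sum to at most $\delta$.

Each round of either stage needs $O(1)$ passes over the training set. This proves Theorem 1. ∎

## Appendix B: Proof of the Accelerated Guarantee (Theorem 2)

We insert Lemma 2 into the usual accelerated scheme (Tseng 2008). Take $h_i(\theta)=Q_i(\theta-z_0)$. By Cauchy–Schwarz and (6), these functions satisfy (1). Their divergences are $B_i(\theta',\theta)=Q_i(\theta'-\theta)$.

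Let $T=\lceil\sqrt{\Gamma/\varepsilon}\rceil$, $A_t=(t+1)(t+2)/2$ and $r_t=(t+1)/A_t$. Starting from $x_0=z_0$, set
$$y_t=(1-r_t)x_t+r_tz_t,\qquad x_{t+1}=(1-r_t)x_t+r_tz_{t+1}.$$
In round $t$, query $y_t$ and let $\ell_t$ be $t+1$ times the tangent of $L_V$ there.

We have $x_{t+1}-y_t=r_t(z_{t+1}-z_t)$, $A_t(1-r_t)=A_{t-1}$ and $A_tr_t^2\le2$. The tangent lies below $L_V$ at $x_t$. Therefore (6) gives
$$A_tL_V(x_{t+1})\le A_{t-1}L_V(x_t)+\ell_t(z_{t+1})+2Q_p(z_{t+1}-z_t)+2\varepsilon.$$
Sum this inequality, using $A_{-1}=0$, and apply (7):
$$A_{T-1}L_V(x_T)-\sum_{t<T}\ell_t(\theta)+M/k\le C\Gamma\quad\text{for all }\theta\in\Theta.$$
Thus $\hat\theta=x_T$, the points $y_t$ and the weights $(t+1)/A_{T-1}$ form a certificate of gap $O(\Gamma/T^2)=O(\varepsilon)$. Taking $\theta$ to minimize $L_V$ again gives $M=O(k\Gamma)$.

Stage 2 runs unchanged for $\lceil\Gamma/\varepsilon\rceil$ rounds and needs no further validation gradients. Section A.4 completes the proof. ∎

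## Appendix C: Proof of the Lower Bound (Theorem 3)

We hide a word so that each query reveals at most one more letter. Arguments of this kind are standard in oracle complexity (Nemirovski and Yudin 1983; Woodworth and Srebro 2016). The additional requirement here is that every possible objective be the average of a large part of one public training set.

Set
$$b=\lfloor\log_2(1/\alpha)\rfloor,\qquad J=\lfloor1/(4\varepsilon)\rfloor,\qquad H=bJ,\qquad\rho=\frac1{8H},\qquad N=64H^3.$$

### C.1 Construction

**Domain.** Consider words $\omega=\omega_0\cdots\omega_H$ over $[N]$ with $\omega_0=1$. Fix a distribution on these words. For $j\in[J]$ and a string $u$ of length $1,\dots,b+1$, let $x_u^j$ be the probability that $u$ occurs starting at position $(j-1)b$.

Let $\Theta$ be the polytope of all resulting vectors $(x_u^j)_{j,\,|u|=b+1}$, viewed in its affine hull. Its dimension is at most $JN^{b+1}$. The values for shorter strings are sums of coordinates.

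**Training set.** There is one example for each pair $(j,A)$. Here $j\in[J]$, and $A$ assigns a set $A(u)\subseteq[N]$ to every string $u$ of length $1,\dots,b$. Define
$$W_u=x_u^j\quad(|u|=b+1),\qquad W_u=\min\Big\{x_u^j,\ \rho+\sum_{a\in A(u)}W_{ua}\Big\}\quad(|u|\le b),$$
$$f_{j,A}(x)=1-\sum_{|u|=1}W_u.$$
Each $W_u$ is concave, so $f_{j,A}$ is convex. On $\Theta$ we have $0\le W_u\le x_u^j$.

Every affine piece of $f_{j,A}$ is a constant minus $\sum_ux_u^j$, summed over a prefix-free family of strings. That sum is a probability on $\Theta$. Hence each piece has gradient of dual norm at most 1. We make the losses smooth in Section C.3.

**Validation set.** Choose a secret word $s$ uniformly at random, with $s_0=1$. For $(j-1)b\le q<jb$, let
$$u_q=s_{(j-1)b}\cdots s_q.$$
*Constraint $q$* applies to the examples of block $j$ and requires $s_{q+1}\in A(u_q)$. The validation set consists of the examples that satisfy all $b$ constraints of their block.

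The constraints in a block involve different sets $A(u)$. They therefore hold for exactly a $2^{-b}\ge\alpha$ fraction of that block. This proves part 1.

### C.2 A Good Model Must Know the Last Letter

At the point mass on $s$, every validation example has $W_u=1$ along the secret strings. Its loss is therefore zero.

For general $x\in\Theta$, let $\pi_q(x)$ be the probability that $\omega_q=s_q$. Fix a block $j$, and let $v_0,\dots,v_b$ be the secret strings of lengths $1,\dots,b+1$ that start at position $(j-1)b$. For a validation example in this block and $l<b$,
$$W_{v_l}\le\rho+W_{v_{l+1}}+\sum_{a\in A(v_l),\ v_la\ne v_{l+1}}x^j_{v_la}.$$
Each wrong letter belongs to $A(v_l)$ in exactly half of these examples. The last sum therefore has average $(x^j_{v_l}-x^j_{v_{l+1}})/2$.

Also $f_{j,A}\ge x^j_{v_0}-W_{v_0}$. Telescoping in $l$ shows that the average validation loss in block $j$ is at least
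$$\tfrac12(x^j_{v_0}-x^j_{v_b})-b\rho\ \ge\ \tfrac12(\pi_{(j-1)b}-\pi_{jb})-b\rho.$$
Average over $j$ and use $\pi_0=1$. We obtain
$$\pi_H(x)\le\rho/2\quad\Longrightarrow\quad L_V(x)\ge\frac1J\Big(\frac{1-\pi_H(x)}2-H\rho\Big)\ge\frac{11}{32J}. \tag{15}$$

### C.3 Each Query Reveals at Most One Letter

Define $L^{(t)}$ like $L_V$, giving each block weight $1/J$, but imposing only the constraints $q<t$. This function depends only on $s_1,\dots,s_t$.

Suppose that
$$\pi_q(x)\le\rho/2\quad\text{for all }t\le q\le H. \tag{16}$$
For $t\le q<H$ we then have $x^j_{u_q}\le\rho/2$, where $j$ is the block of $q$. The second argument in the minimum defining $W_{u_q}$ is at least $\rho$. Thus $W_{u_q}=x^j_{u_q}$ throughout an ambient neighborhood of $x$, whatever $A$ is.

In that neighborhood, no loss depends on the sets $A(u_q)$ with $q\ge t$. Hence $L_V=L^{(t)}$ there. The radius of the neighborhood can be chosen independently of $x$ and $s$, since there are finitely many functions $W_u$ and all are Lipschitz.

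Now convolve every loss with one smooth probability density of sufficiently small support. This preserves convexity and the gradient bound, and it gives (1) for some finite $\beta$. Choose the support so that values change by at most $1/(32J)$, and so that (16) still implies $L_V=L^{(t)}$ near $x$.

Consider an algorithm that makes fewer than $H$ queries. By adding queries, we may assume it makes exactly $H-1$. Call them $x_1,\dots,x_{H-1}$, and call its output $x_H$.

Simulate the algorithm by answering query $t$ with $L^{(t)}$. In the simulation, $x_t$ depends only on $s_1,\dots,s_{t-1}$ and the algorithm's randomness. For $q\ge t$, it follows that $\mathbb E\,\pi_q(x_t)=1/N$. By Markov's inequality and a union bound, (16) holds at $x_t$ for every $t\le H$ with probability at least
$$1-H^2\cdot\frac{2}{\rho N}=\frac34.$$

On this event, induction shows that the simulation agrees with the real run. By (15), the output then has excess loss at least
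$$\frac{11}{32J}-\frac2{32J}>\frac1{4J}\ge\varepsilon.$$
Averaging over $s$ gives a fixed secret for which this happens with probability at least $3/4$. ∎
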